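# Minimum Sum of Distances Estimator: A Sharp Computational Threshold and the Hardness of Reweighting, Assuming Clique Is Hard

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the estimation of a state $x_0$ from $m$ measurements $y=Ax_0+z+e$, with small noise $z$ and sparse, unbounded corruption $e$. The $\ell^1$ estimator corrects $T$ errors when any $T$ entries of any nonzero $Av$ carry less than half of its $\ell^1$ norm. We show that, in the worst case over $A$, one half is the threshold for every polynomial-time estimator. The lower bound assumes that the exponent of the time needed to find a $K$-clique is unbounded in $K$, which follows from the randomized Exponential Time Hypothesis. For every $\varepsilon>0$, each polynomial-time estimator then fails with a constant number $k$ of errors on some matrices for which any $m^{1/k}$ entries carry at most $\frac12+\varepsilon$ of the norm. On the same matrices, scaling $k$ rows by $1-\varepsilon$ lets the $\ell^1$ estimator correct $\lfloor m^{1/k}\rfloor$ errors. Thus reweighting can give a polynomial gain that no efficient method attains. Under the same assumption, the breakdown point cannot be approximated within a factor $m^{o(1)}$, and we determine which $\ell^p$ null space conditions allow efficient recovery.**

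## I. INTRODUCTION

Suppose that a state $x_0\in\mathbb R^n$ is observed through $m>n$ measurements

$$y=Ax_0+z+e, \tag{1}$$

where $z$ is small and $e$ has a few nonzero entries of unrestricted size. The Minimum Sum of Distances (MSoD) estimate is

$$\hat x=\arg\min_x\|y-Ax\|_1 . \tag{2}$$

It is computed by linear programming. Its robustness depends on the largest share of a vector $Av$ that $T$ measurements can carry:

$$\gamma_T(A)\doteq\max_{v\ne0}\ \max_{|U|\le T}\frac{\|(Av)_U\|_1}{\|Av\|_1}. \tag{3}$$

Sharon, Wright and Ma [1] showed that the breakdown point of (2), with or without noise, is the least $T$ with $\gamma_T(A)\ge\frac12$. In compressed sensing, the condition $\gamma_T<\frac12$ is called the null space property [2], [3].

The value one half is not a statistical limit. Whenever $\gamma_T(A)$ is bounded away from one, exhaustive search corrects $T/2$ errors with a constant noise gain. It is therefore natural to look for an efficient estimator that keeps working beyond one half. The candidates include iterative trimming, random sampling, weights chosen from $A$ [4], weights chosen from the residuals [5], and nonconvex costs [6]. The paper [1] closes by asking whether scaling the rows of $A$ can improve (2).

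Sparse recovery and robust fitting are known to be hard for general matrices [7]–[9], as is $\ell^p$ minimization for $p<1$ [10]. Finer lower bounds concern the dependence on a Euclidean condition number [11], [12]. None of these results places the matrix near the threshold in (3). The closest work on reweighting is that of Kelner, Koehler, Meka and Rohatgi [13]. They treat sparse regression problems that become well conditioned, in a Euclidean sense, after an unknown rescaling. They find a rescaling at a quadratic cost in the sparsity, and give evidence from sparse principal component analysis that this cost is necessary.

A separate literature concerns checking such conditions. Exact verification of the null space property is NP-hard [14]. There are also hardness results for approximating restricted isometry parameters [15] and the sparsest vector in a subspace [16]. These do not say whether recovery is hard when the condition is known to hold.

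In this paper we show, assuming the hardness of finding cliques, that recovery becomes hard immediately above one half. If $\gamma_T(A)\le\frac12$, the MSoD estimator corrects $T-1$ errors. If we know only that $\gamma_T(A)\le\frac12+\varepsilon$, no polynomial-time estimator can guarantee any number of errors that grows with $T$. This remains true when weights within $\varepsilon$ of one are known to exist that restore the full guarantee of (2). The result concerns worst-case matrices. It does not prevent other estimators from doing better on particular families.

The proof reduces clique finding to estimation by tensor products of hash sketches. Expanders as $\ell^1$ sketches come from Berinde et al. [17], and random isolation of a solution comes from Valiant and Vazirani [18]. Comparing blocks of a witness through short summaries is a known idea in parameterized inapproximability [19]. The main step here is Lemma 3.4, which controls every signed vector in the resulting subspace.

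## II. PRELIMINARIES

We write $[m]=\{1,\dots,m\}$. For a vector $c$, the number of its nonzero entries is $\|c\|_0$, and $c_U$ is its restriction to an index set $U$. Measurement matrices have full column rank. The breakdown point of (2) is

$$T^*(A)=\min\{T:\gamma_T(A)\ge\tfrac12\}.$$

If $z=0$ and $\|e\|_0<T^*(A)$, then $x_0$ is the unique minimizer in (2) [1], [2]. Reweighting replaces $(A,y)$ by $(WA,Wy)$, where $W$ is diagonal and positive.

*Definition 2.1:* An *estimator* is a possibly randomized algorithm that maps rational data $(A,y)$ to a vector $\hat x$. It *withstands $k$ errors on $A$* if, for all rational $x_0$ and $e$ with $\|e\|_0\le k$, its output on $y=Ax_0+e$ satisfies

$$\|A(\hat x-x_0)\|_1\le\tfrac12\|e\|_1 \tag{4}$$

with probability at least $2/3$. It *corrects $k$ errors on $A$* if the same holds with $\hat x=x_0$ in place of (4).

Requirement (4) is weak, since there is no noise and the error may grow with the corruption. Our lower bounds rule out even this. Without a limit on running time, much more is possible.

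*Lemma 2.1:* Suppose $\gamma_{2k}(A)<1$ and $\|e\|_0\le k$ in (1). If $\hat x$ minimizes the sum of the $m-k$ smallest absolute residuals, then

$$\|A(\hat x-x_0)\|_1\le\frac{2\|z\|_1}{1-\gamma_{2k}(A)}.$$

*Proof:* The trimmed cost is at most $\|z\|_1$ at $x_0$, and hence also at $\hat x$. Let $U$ consist of the support of $e$ and the $k$ rows discarded at $\hat x$. Outside $U$, the vector $A(\hat x-x_0)$ has norm at most $2\|z\|_1$. Now apply (3). ∎

We use one complexity assumption.

*Hypothesis 2.2:* For every $a$ there is a $K$ such that no bounded-error randomized algorithm decides in time $O(N^a)$ whether a graph on $N$ vertices contains a $K$-clique.

This is a form of the conjecture $\mathrm{FPT}\ne\mathrm W[1]$. It follows from the randomized Exponential Time Hypothesis, which says that for some $\delta>0$ no randomized algorithm solves 3-SAT on $r$ variables in time $O(2^{\delta r})$ [20], [21].

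For a matrix $M$, let $\|M\|$ be its $\ell^1$ operator norm, that is, its largest absolute column sum. This norm is multiplicative under tensor products. If all $M_g$ and $M'_g$ have norm at most one, then changing one factor at a time gives

$$\Big\|\bigotimes_gM_g-\bigotimes_gM'_g\Big\|\le\sum_g\|M_g-M'_g\|. \tag{5}$$

## III. PROOF OF THE THRESHOLD

Our main result is the following.

*Theorem 3.1:* Assume Hypothesis 2.2. For every $\varepsilon\in(0,\frac12)$ and $a\ge1$ there is an integer $k$ with the following property. For every estimator that runs in time $O(\nu^a)$ on inputs of $\nu$ bits, there are rational matrices $A$, with arbitrarily many rows $m$, such that for $T=\lfloor m^{1/k}\rfloor$:

1. $\gamma_1(A)\le\varepsilon$ and $\gamma_T(A)\le\frac12+\varepsilon$.
2. There are $k$ rows such that multiplying them by any $\omega\in(0,1-\varepsilon]$ gives a matrix $WA$ with $T^*(WA)>T$.
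3. The estimator does not withstand $k$ errors on $A$.

We make two observations before the proof. First, the failure in part 3 is purely computational. By part 1 and Lemma 2.1, exhaustive search corrects $\lfloor T/2\rfloor$ errors on these matrices, with noise gain at most $4/(1-2\varepsilon)$. By part 2, a single linear program corrects $T$ errors once the right weights are known.

Second, $k$ must depend on $a$, because any fixed number of errors can be corrected in polynomial time by trying all supports.

The proof associates a subspace with a graph. Each clique gives a sparse nonnegative vector in this subspace. We show that on any small set of coordinates, every vector of the subspace is close to a combination of clique vectors. If there is only one clique, the large entries of every vector therefore have essentially one sign. When the entries also sum to zero, that sign accounts for exactly half of the norm.

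Fix $K\ge3$ and $\varepsilon$, and set

$$b=\binom K2,\qquad d=4K,\qquad P=\Big\lceil\frac{160\,b^2K^2}{\varepsilon}\Big\rceil,\qquad k=bP^{K-2},$$

$$\eta=\frac{2d}{P},\qquad \theta=2bK\eta\le\frac{\varepsilon}{10b}. \tag{6}$$

These numbers do not depend on the number $N$ of vertices, which we take to be large. Let $Q$ be the power of two in $[N^{1/K},2N^{1/K})$, and let $R=\lfloor(\sqrt Q-1)/2\rfloor$.

*Definition 3.1:* Let $\Omega=[P]\times[Q]$. Given functions $\phi_1,\dots,\phi_P:[N]\to[Q]$, the *cells* of $u\in[N]$ are the $P$ elements of

$$\Gamma(u)=\{(j,\phi_j(u)):j\in[P]\}.$$

We put $\Gamma(\Lambda)=\bigcup_{u\in\Lambda}\Gamma(u)$. The *sketch* $H:\mathbb R^N\to\mathbb R^\Omega$ is the matrix whose column $u$ equals $1/P$ on $\Gamma(u)$ and zero elsewhere. Thus $\|H\|=1$. The sketch is *expanding* if

$$|\Gamma(\Lambda)|\ge(P-d)|\Lambda|\quad\text{whenever }|\Lambda|\le2R+1. \tag{7}$$

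*Proposition 3.2:* If the values $\phi_j(u)$ are independent and uniform, the sketch is expanding with probability tending to one as $N\to\infty$.

*Proof:* Fix $\Lambda$ of size $s\le\sqrt Q$ and reveal its $Ps$ cells in turn. Given the past, each repeats an earlier cell with probability at most $s/Q\le Q^{-1/2}$. The probability of at least $ds$ repetitions is therefore at most

$$2^{Ps}Q^{-ds/2}\le 2^{Ps}N^{-2s}.$$

There are at most $N^s$ such sets, and $\sum_{s\ge1}(2^P/N)^s\to0$. ∎

An expanding sketch can be approximately inverted on any prescribed small set.

*Lemma 3.3:* Let $H$ be expanding. Let $X\subseteq[N]$ and $Y\subseteq\Omega$ have at most $R$ elements each. There are a set $\Lambda\supseteq X$ and a linear map $D:\mathbb R^\Omega\to\mathbb R^N$ such that

$$\|D\|\le1,\qquad\|DH-\Pi\|\le\eta,\qquad\|\Theta(I-HD)H\|\le2\eta, \tag{8}$$

where $\Pi$ and $\Theta$ are the coordinate projections onto $\Lambda$ and $Y$.

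*Proof:* Start with $\Lambda=X$. While some $u\notin\Lambda$ has more than $2d$ cells in $Y\cup\Gamma(\Lambda)$, add it to $\Lambda$. After $s\le R+1$ additions, (7) gives

$$(P-d)(|X|+s)\le|Y\cup\Gamma(\Lambda)|\le|Y|+P|X|+(P-2d-1)s.$$

Hence $(d+1)s\le|Y|+d|X|\le(d+1)R$. The process therefore stops with $|\Lambda|\le2R$, and then

$$|\Gamma(u)\cap(Y\cup\Gamma(\Lambda))|\le2d\quad\text{for all }u\notin\Lambda. \tag{9}$$

By (7) and Hall's theorem, there are disjoint sets $C_u\subseteq\Gamma(u)$, $u\in\Lambda$, each of size $P-d$. Define $(Dw)_u=\sum_{i\in C_u}w_i$ for $u\in\Lambda$, and $(Dw)_u=0$ otherwise. Disjointness gives $\|D\|\le1$.

For $u\in\Lambda$, column $u$ of $DH$ has diagonal entry $1-d/P$, and its other entries sum to at most $d/P$. For $u\notin\Lambda$, the column sums to at most $2d/P$ by (9). This proves the second bound.

Finally, (9) gives $\|\Theta H(I-\Pi)\|\le\eta$. The third bound follows from

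$$\Theta(I-HD)H=\Theta H(I-\Pi)+\Theta H(\Pi-DH).\qquad∎$$

We now construct the subspace. Consider a $K$-partite graph whose parts are copies of $[N]$. For each of the $b$ pairs $t=\{g,h\}\subseteq[K]$, let $E_t$ be the set of edges between parts $g$ and $h$. A *clique* is a tuple in $[N]^K$ all of whose pairs are edges.

For two families of matrices $M_g$ and $M'_g$, we write $[M,M']_t$ for the $K$-fold tensor product whose factor $g$ is $M_g$ if $g\in t$ and $M'_g$ otherwise.

*Definition 3.2:* A *block* $c^t$ is a tensor of order $K$. Its index $g$ ranges over $[N]$ if $g\in t$, and over $\Omega$ otherwise. It vanishes unless its two indices in $t$ form an edge of $E_t$. We regard a family $c=(c^t)_t$ of blocks as a vector with

$$m=(PQ)^{K-2}\sum_t|E_t|$$

coordinates. The subspace $L\subseteq\mathbb R^m$ consists of the families for which

$$J=[H,I]_t\,c^t \tag{10}$$

is the same tensor for all $t$.

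Thus each block records one edge in full and sketches the other $K-2$ vertices. Condition (10) says that the blocks agree once everything is sketched.

For $\lambda\in\mathbb R^{[N]^K}$, define $\operatorname{Enc}(\lambda)^t=[I,H]_t\lambda$. Then

$$\sum_t\|\operatorname{Enc}(\lambda)^t\|_1\le b\|\lambda\|_1. \tag{11}$$

If $\lambda$ is supported on cliques, then $\operatorname{Enc}(\lambda)\in L$, with $J=H^{\otimes K}\lambda$. When $\lambda$ is the indicator of one clique, we call $\operatorname{Enc}(\lambda)$ its *clique vector*. A clique vector has exactly $k$ nonzero entries, all equal to $P^{2-K}$, and each of its blocks has norm one.

*Lemma 3.4:* Let $H$ be expanding. For every $c\in L$ and every $U\subseteq[m]$ with $|U|\le R$, there is a tensor $\lambda'$ supported on cliques such that

$$\|(c-\operatorname{Enc}(\lambda'))_U\|_1\le\theta\|c\|_1. \tag{12}$$

*Proof:* For each $g\in[K]$, collect the $g$-th indices of the coordinates in $U$. Those from blocks with $g\in t$ form a set $X_g\subseteq[N]$. The others form a set $Y_g\subseteq\Omega$. Lemma 3.3 supplies $D_g$, $\Pi_g$ and $\Theta_g$. With $J$ as in (10), put

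$$\lambda=(D_1\otimes\cdots\otimes D_K)J,$$

and let $\lambda'$ be the restriction of $\lambda$ to cliques.

We first show that $\lambda$ is close to $\lambda'$. For each $t$ we have $\lambda=[DH,D]_tc^t$. By (5) and (8),

$$\|\lambda-[\Pi,D]_tc^t\|_1\le2\eta\|c^t\|_1.$$

The tensor $[\Pi,D]_tc^t$ vanishes on tuples whose pair $t$ is not an edge. Every tuple that is not a clique has such a pair. Summing over $t$ gives

$$\|\lambda-\lambda'\|_1\le2\eta\|c\|_1. \tag{13}$$

Next fix $t$ and compare the three tensors

$$\begin{aligned}
Z_1&=[\Pi,\Theta]_t\,c^t,\\
Z_2&=[DH,\Theta]_t\,c^t=[D,\Theta]_tJ,\\
Z_3&=[D,\Theta HD]_tJ=[I,\Theta]_t\operatorname{Enc}(\lambda)^t.
\end{aligned}$$

By (5) and (8), $\|Z_1-Z_2\|_1\le2\eta\|c\|_1$.

To pass from $Z_2$ to $Z_3$, replace $\Theta_g$ by $\Theta_gHD_g$ for one $g\notin t$ at a time. Each difference is a tensor product applied to $J$. Its factor $g$ is $\Theta_g(I-HD_g)$, and its other factors have norm at most one. Choose a pair $t'$ containing $g$ and substitute $J=[H,I]_{t'}c^{t'}$. Factor $g$ becomes $\Theta_g(I-HD_g)H$, which has norm at most $2\eta$ by (8). Each of the $K-2$ replacements therefore costs at most $2\eta\|c\|_1$, and

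$$\|Z_1-Z_3\|_1\le2(K-1)\eta\|c\|_1.$$

On the coordinates of $U$ in block $t$, the tensor $Z_1$ equals $c^t$ and $Z_3$ equals $\operatorname{Enc}(\lambda)^t$. Sum over the $b$ blocks, and replace $\lambda$ by $\lambda'$ using (11) and (13). The total error is at most

$$\big(2b(K-1)\eta+2b\eta\big)\|c\|_1=\theta\|c\|_1.\qquad∎$$

We record the sizes involved. If the graph has an edge and $N$ is large, then

$$Q\le m\le N^3,\qquad\lfloor m^{1/k}\rfloor+k\le R. \tag{14}$$

Indeed $m=O(N^{3-2/K})$. Also $k\ge9K$, so $m^{1/k}\le N^{1/(3K)}$, whereas $R$ has order $N^{1/(2K)}$.

*Lemma 3.5:* Let $H$ be expanding and $N$ large. Suppose the graph has exactly one clique, with clique vector $e$ and support $S$. Suppose also that

$$L_0=\Big\{c\in L:\sum_ic_i=0\Big\}$$

is nonzero, and let the columns of $A$ be a basis of $L_0$. Then $A$ satisfies parts 1 and 2 of Theorem 3.1, with $S$ as the set of rescaled rows.

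*Proof:* Take $c\in L_0$ with $\|c\|_1=1$, and a set $U$ with $|U|\le T=\lfloor m^{1/k}\rfloor$. By (14), Lemma 3.4 applies to $U\cup S$. It gives a scalar $\alpha$ with

$$\|(c-\alpha e)_{U\cup S}\|_1\le\theta. \tag{15}$$

After negating $c$ if necessary, we may assume $\alpha\ge0$. Since $\alpha e\ge0$, the negative entries of $c$ in $U\cup S$ have total magnitude at most $\theta$. Since the entries of $c$ sum to zero, all its positive entries together sum to $\frac12$. Therefore

$$\|c_{U\cup S}\|_1\le\tfrac12+\theta,\qquad\|c_{U\setminus S}\|_1\le\theta,\qquad|\alpha|\,\|e\|_1\le\tfrac12+2\theta. \tag{16}$$

The first bound gives $\gamma_T(A)\le\frac12+\varepsilon$. The vector $e$ has $k$ equal nonzero entries, so (15) and the last bound give $|c_i|\le1/k+\theta\le\varepsilon$ for $i\in U$. This proves part 1.

Now multiply the rows in $S$ by $\omega\le1-\varepsilon$, and write $\sigma=\|c_S\|_1$. The weighted norm of $c$ is at most $\omega\sigma+\theta$ on $U$, and at least $1-\sigma-\theta$ off $U$. The former is smaller, because

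$$(1+\omega)\sigma+2\theta\le(2-\varepsilon)(\tfrac12+\theta)+2\theta\le1-\tfrac\varepsilon2+4\theta<1.$$

Hence $\gamma_T(WA)<\frac12$, which is part 2. ∎

Uniqueness of the clique is arranged by a version of the isolation argument of [18].

*Proposition 3.6:* Let $q=\lceil\log_2N\rceil+1$. For each part $g$, choose $r_g$ uniformly from $[q]$ and keep each vertex of that part independently with probability $2^{-r_g}$. Delete the edges at all other vertices. If the graph had a clique, then exactly one remains with probability at least $(8q)^{-K}$.

*Proof:* Process the parts in order. Suppose that after the first $g-1$ parts some cliques survive, and that they all agree on those parts. Let $s\ge1$ be the number of vertices they use in part $g$. With probability $1/q$ we have $2s\le2^{r_g}<4s$. In that case exactly one of these $s$ vertices is kept with probability

$$s2^{-r_g}(1-2^{-r_g})^{s-1}\ge\tfrac14\cdot\tfrac12.$$

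The claim follows by induction on $g$. ∎

*Proof of Theorem 3.1:* Fix $K\ge3$ and let $k$ be as in (6). Suppose that an estimator running in time $O(\nu^a)$ withstands $k$ errors on all matrices that satisfy parts 1 and 2 and have sufficiently many rows. We use it to find $K$-cliques.

Given a graph on $N$ vertices, form $K$ copies of its vertex set, and join vertices of different copies when they are adjacent in the graph. Then perform the following trial.

1. Delete edges as in Proposition 3.6, and choose a random sketch.
2. Compute $y\in L$ with $\sum_iy_i=b$. Stop if there is none.
3. Compute a basis $A$ of $L_0$. Run the estimator on $(A,y)$ and put $r=y-A\hat x$. If $L_0=\{0\}$, put $r=y$.
4. List the coordinates with $r_i\ge\frac12P^{2-K}$. Stop if there are more than $3k$.
5. Each listed coordinate specifies an edge. Search the endpoints of these edges exhaustively for a clique.

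A trial never reports a false clique. Suppose that exactly one clique survives and that the sketch is expanding. The clique vector $e$ lies in $L$ and its entries sum to $b$. So step 2 succeeds and $y-e\in L_0$.

If $L_0=\{0\}$, then $r=e$ and the clique is found. Otherwise

$$y=Ax_0+e,\qquad\|e\|_0=k,$$

for some rational $x_0$. By Lemma 3.5 and (14), our assumption on the estimator applies when $N$ is large. With probability at least $2/3$ we then have $r=e+c$, where $c\in L_0$ and $\|c\|_1\le b/2$.

In this event $\|r\|_1\le3b/2$, so at most $3k$ coordinates are listed. By (15) and (16), there is an $\alpha$ with $|\alpha|\le\frac14+\theta\le0.3$ and

$$\|(r-(1+\alpha)e)_S\|_1\le\theta b/2<0.2.$$

If some block had no listed coordinate in $S$, that block alone would contribute more than $0.7-0.5=0.2$ to the left side. Thus every edge of the clique is listed, and step 5 finds it.

By Propositions 3.2 and 3.6, $O((\log N)^K)$ trials suffice. The system (10) has at most $N^3$ unknowns and $O(N)$ equations. After multiplication by $P^2$, its coefficients lie in $\{0,1,-1\}$. Gaussian elimination therefore produces $A$ and $y$ in time $O(N^{a_0})$, for an absolute constant $a_0$. Step 5 examines at most $(6k)^K$ tuples.

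The whole algorithm runs in time $O(N^{a'})$, where $a'$ depends on $a$ but not on $K$. Choosing $K$ as in Hypothesis 2.2 for the exponent $a'$ gives a contradiction. The corresponding $k$ has the asserted property. ∎

## IV. COMPUTING THE BREAKDOWN POINT

Two exact methods for computing $T^*(A)$ are compared in [1]. The exponent of the running time grows with $n$ in one and with $T^*(A)$ in the other. A designer might be content with a rough value of $T^*(A)$, or of its optimum over all weights,

$$T^{\mathrm{opt}}(A)=\max_WT^*(WA).$$

The construction of Section III shows that even this is hard.

*Theorem 4.1:* Assume Hypothesis 2.2. For every $\varepsilon\in(0,\frac12)$ and $a\ge1$ there is an integer $k$ such that no bounded-error algorithm running in time $O(\nu^a)$ distinguishes the following cases for all large $m$:

1. $\|Av\|_0\le k$ for some $v\ne0$.
2. $\gamma_T(A)\le\varepsilon$ for $T=\lfloor m^{1/k}\rfloor$.

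*Proof:* Build $L$ from the given graph and a random sketch, without deleting edges. If $L=\{0\}$, there is no clique. Otherwise let the columns of $A$ be a basis of all of $L$.

If there is a clique, its clique vector puts $A$ in the first case. If there is none and the sketch is expanding, then $\lambda'=0$ in (12), and (14) puts $A$ in the second case. A distinguisher would therefore decide $K$-Clique with an exponent independent of $K$. Choose $K$ as in the proof of Theorem 3.1. ∎

In the first case $T^*(A)\le T^{\mathrm{opt}}(A)\le k$. In the second, both exceed $m^{1/k}$. Under Hypothesis 2.2, neither quantity can therefore be approximated within a factor $m^{o(1)}$ in polynomial time. The difficulty does not come from shares close to one half, since the two cases have $\gamma_k=1$ and $\gamma_T\le\varepsilon$.

## V. COMPARISON TO OTHER ROBUST ESTIMATORS

### A. Reweighting and Iterative Trimming

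Theorem 3.1 gives a worst-case answer to the reweighting question of [1]. On its matrices, weights in $[1-\varepsilon,1]$ achieve a breakdown point above $m^{1/k}$. Yet any polynomial-time rule for choosing weights, followed by (2), is an estimator and so fails at $k$ errors on some of these matrices.

Under Hypothesis 2.2, therefore, no such rule guarantees $f(T^{\mathrm{opt}}(A))$ errors for any function $f$ tending to infinity. The rule may inspect $y$ and may update the weights polynomially many times. The same conclusion covers iterative trimming, random sampling with polynomially many samples, and combinations of these methods. This contrasts with the Euclidean setting of [13], where not knowing the weights costs only a square.

### B. Nonconvex Costs

For $p>0$, let

$$\gamma_T^{(p)}(A)=\max_{v\ne0}\ \max_{|U|\le T}\frac{\|(Av)_U\|_p^p}{\|Av\|_p^p}.$$

For $p<1$, the condition $\gamma^{(p)}_T(A)<\frac12$ guarantees that the global minimizer of $\|y-Ax\|_p$ corrects $T$ errors [2]. For every $p$, the condition $\gamma^{(p)}_T(A)<1$ lets exhaustive search correct $\lfloor T/2\rfloor$ errors. The next theorem determines when such a condition can be used efficiently.

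*Theorem 5.1:* Fix $p>0$ and $\gamma\in(0,1)$. Let $\mathcal A_T$ be the class of matrices with $\gamma^{(p)}_T(A)\le\gamma$.

1. Suppose $p>1$, or $p=1$ and $\gamma\le\frac12$. There is a $\delta=\delta(p,\gamma)>0$ such that the MSoD estimator corrects $\lfloor\delta T\rfloor$ errors on every matrix in $\mathcal A_T$.
2. Suppose $p<1$, or $p=1$ and $\gamma>\frac12$, and assume Hypothesis 2.2. For every polynomial-time estimator there is a $k$ such that, for every $T$, the estimator fails to withstand $k$ errors on some matrix in $\mathcal A_T$.

*Proof:* Throughout, $c=Av$ is scaled so that $\|c\|_1=1$. The entries outside its $s$ largest then have magnitude at most $1/s$.

Let $p=1$ and $\gamma\le\frac12$. The $T$-th largest entry of $c$ is nonzero, so $\gamma_{T-1}(A)<\frac12$. Thus $T-1$ errors are corrected.

Let $p>1$. The entries outside the $T$ largest give $(1-\gamma)\|c\|_p^p\le T^{1-p}$. By Hölder's inequality,

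$$\gamma_s(A)\le(1-\gamma)^{-1/p}(s/T)^{1-1/p}.$$

This is below $\frac12$ for $s\le\delta T$ if $\delta$ is small, which proves part 1.

For $p=1$, part 2 is Theorem 3.1 with $\varepsilon=\gamma-\frac12$. For $p<1$, take $\varepsilon=\frac14$. We obtain matrices that defeat the estimator and satisfy $\gamma_s(A)\le\frac34$ with $s$ arbitrarily large. The entries of $c$ outside the $s$ largest have total magnitude at least $\frac14$, so $\|c\|_p^p\ge s^{1-p}/4$. Any $T$ entries contribute at most $T^{1-p}$ to $\|c\|_p^p$. Hence

$$\gamma_T^{(p)}(A)\le4(T/s)^{1-p},$$

which is at most $\gamma$ for large $s$. ∎

Within this family of conditions, and under Hypothesis 2.2, if any efficient estimator has a guarantee that grows with $T$, then (2) has one that grows linearly.

### C. Other Sufficient Conditions

A similar conclusion holds for any condition that asks the vectors $Av$ to be flat. For a nonzero vector $c$, let $F_c(s)$ be the share of $\|c\|_1$ carried by its $s$ largest entries. We set $F_c(s)=1$ when $s$ exceeds the length of $c$.

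Call a set $\mathcal K$ of nonzero vectors, of any lengths, a *flatness condition* if $w\in\mathcal K$ and $F_c\le F_w$ imply $c\in\mathcal K$. A matrix satisfies $\mathcal K$ if $Av\in\mathcal K$ for all $v\ne0$. If $F_w(k_0)<\frac12$ for all $w\in\mathcal K$, then (2) corrects $k_0$ errors on every such matrix. The following is a converse, up to a fixed margin.

*Corollary 5.2:* Assume Hypothesis 2.2, and fix $k_0\ge1$, $\varepsilon>0$ and a polynomial-time estimator. There is a $k$ with the following property. If a flatness condition contains a vector $w$ with $F_w(k_0)\ge\frac12+\varepsilon$, then the estimator fails to withstand $k$ errors on some matrix satisfying that condition.

*Proof:* Apply Theorem 3.1 with $\min\{\varepsilon,1/(4k_0)\}$ in place of $\varepsilon$. Choose the matrix so that $T$ exceeds both $k_0$ and the length of $w$. Let $c=Av\ne0$.

For $s<k_0$, concavity of $F_w$ gives $F_w(s)\ge s/(2k_0)\ge s\gamma_1(A)\ge F_c(s)$. For $k_0\le s\le T$, we have $F_w(s)\ge\frac12+\varepsilon\ge F_c(s)$. For $s>T$, we have $F_w(s)=1$. Thus $F_c\le F_w$, and $A$ satisfies the condition. ∎

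## VI. APPLICATION – COMPRESSED SENSING

In compressed sensing one recovers a sparse vector $e$ from $Be$, where $B$ has more columns than rows. The matrix $B$ has the null space property of order $T$ with constant $\rho$ if

$$\|c_U\|_1\le\rho\|c_{U^c}\|_1\quad\text{for all }c\in\ker B,\ |U|\le T. \tag{17}$$

For $\rho<1$, $\ell^1$ minimization recovers every $T$-sparse vector. For any finite $\rho$, an inefficient decoder recovers every $\lfloor T/2\rfloor$-sparse vector stably [3].

*Corollary 6.1:* Assume Hypothesis 2.2 and fix $\rho>1$. For every polynomial-time decoder there is a $k$ such that the following holds for every $T$. Some matrix $B$ satisfies (17), and yet the decoder recovers some $k$-sparse $e$ from $(B,Be)$ with probability less than $2/3$.

*Proof:* A decoder defines an estimator as follows. Compute $B$ with $\ker B=\operatorname{range}A$, decode $By$ to obtain $\hat e$, and solve $Ax=y-\hat e$. Return zero if there is no solution. Whenever $\hat e=e$, this returns $x_0$.

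Apply Theorem 3.1 to this estimator, with $\varepsilon$ so small that $(1+2\varepsilon)/(1-2\varepsilon)\le\rho$. Part 1 of that theorem gives (17), and part 3 gives the failure. ∎

## VII. CONCLUSION

Assuming that cliques are hard to find, the constant one half in the breakdown condition of the MSoD estimator is a worst-case threshold for all polynomial-time estimators. Just above it the problem remains well conditioned, and a small reweighting may even return it to the range of linear programming. Nevertheless, no efficient estimator can guarantee more than a constant number of errors.

Two questions remain open. In our matrices $T$ is a small power of $m$, and we do not know whether the threshold persists when $T$ is a constant fraction of $m$. We also do not know whether Hypothesis 2.2 can be replaced by the hardness of NP.

## REFERENCES

[1] Y. Sharon, J. Wright, and Y. Ma, "Minimum sum of distances estimator: Robustness and stability," in *Proc. American Control Conference*, 2009.

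[2] R. Gribonval and M. Nielsen, "Sparse representations in unions of bases," *IEEE Trans. Inform. Theory*, vol. 49, 2003.

[3] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best $k$-term approximation," *J. Amer. Math. Soc.*, vol. 22, 2009.

[4] A. Giloni, J. S. Simonoff, and B. Sengupta, "Robust weighted LAD regression," *Comput. Statist. Data Anal.*, vol. 50, 2006.

[5] E. J. Candès, M. B. Wakin, and S. P. Boyd, "Enhancing sparsity by reweighted $\ell_1$ minimization," *J. Fourier Anal. Appl.*, vol. 14, 2008.

[6] R. Chartrand, "Exact reconstruction of sparse signals via nonconvex minimization," *IEEE Signal Process. Lett.*, vol. 14, 2007.

[7] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, 1995.

[8] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," in *Proc. COLT*, 2013.

[9] E. Price, S. Silwal, and S. Zhou, "Hardness and algorithms for robust and sparse optimization," arXiv:2206.14354, 2022.

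[10] D. Ge, X. Jiang, and Y. Ye, "A note on the complexity of $L_p$ minimization," *Math. Program.*, vol. 129, 2011.

[11] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Lower bounds on the performance of polynomial-time algorithms for sparse linear regression," in *Proc. COLT*, 2014.

[12] H. Lin, V. Mirrokni, and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588, 2026.

[13] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps," in *Proc. COLT*, 2024.

[14] A. M. Tillmann and M. E. Pfetsch, "The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[15] J. Weed, "Approximately certifying the restricted isometry property is hard," *IEEE Trans. Inform. Theory*, vol. 64, 2018.

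[16] V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren, "Inapproximability of finding sparse vectors in codes, subspaces, and lattices," in *Proc. FOCS*, 2025.

[17] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," in *Proc. Allerton Conference*, 2008.

[18] L. G. Valiant and V. V. Vazirani, "NP is as easy as detecting unique solutions," *Theoret. Comput. Sci.*, vol. 47, 1986.

[19] Karthik C. S., B. Laekhanukit, and P. Manurangsi, "On the parameterized complexity of approximating dominating set," *J. ACM*, vol. 66, 2019.

[20] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. System Sci.*, vol. 63, 2001.

[21] J. Chen, X. Huang, I. A. Kanj, and G. Xia, "Strong computational lower bounds via parameterized complexity," *J. Comput. System Sci.*, vol. 72, 2006.
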